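# Totally Positive Partially Observed Markov Decision Process Multiarmed Bandits—Hardness Results

Claude

*Autonomous unpublished manuscript*

This paper studies partially observed Markov decision process (POMDP) bandits with increasing rewards and with transition and observation matrices that are totally positive of order 2 (TP2). These conditions make the Gittins index monotone in the likelihood ratio order. We show that, even in strict form, they do not make the problem tractable. We construct a two-armed bandit with rational data, identical projects and binary observations that has no computable exactly optimal policy at any discount factor in $(0,1)$. For binary observations and any fixed rational discount factor in $(0,1)$, computing the index to within $2^{-r}$, with $r$ given in unary, is PSPACE-hard and can be done in polynomial space. When the observation alphabet and a discount factor written in binary are part of the input, it is NP-hard to distinguish an index near the bottom of its range from one near the top.

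*Key words*: multiarmed bandits; partially observed Markov decision process; Gittins index; total positivity; undecidability; hardness of approximation

*MSC2000 subject classification*: Primary: 90C40; secondary: 68Q17, 03D35

## 1. Introduction.

In a POMDP multiarmed bandit, each project is a hidden Markov chain that moves only when it is worked on. It is optimal to work on a project of largest Gittins index (Gittins [2], Whittle [17]), so scheduling reduces to comparing indices.

Krishnamurthy and Wahlberg [7] gave two ways of making this comparison. The first is value iteration, which approximates the index of any project but can be very expensive. The second builds on Lovejoy [8]. If the rewards increase with the state and the transition and observation matrices are TP2, then the index increases in the monotone likelihood ratio (MLR) order. MLR comparable information states can therefore be ranked without computing an index, which solves the problem for identical two-state projects. For incomparable states, [7] proposes a linear index and a projection heuristic; see also Krishnamurthy [6]. This leaves open whether the TP2 structure yields an exact rule for the incomparable states, or at least an efficient way to compute the index.

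Known lower bounds concern models without this structure. General POMDPs are PSPACE-hard over a finite horizon (Papadimitriou and Tsitsiklis [11]), and their discounted threshold problem is undecidable (Madani et al. [9]). The closest results known to us are those of Kiefer [5] and Rote [12]. Kiefer proved that the strict threshold problem for the total variation distance between two uncontrolled hidden Markov models is undecidable, and that approximating this distance to an accuracy given in binary is #P-hard. Rote proved that emptiness is undecidable for a fixed probabilistic automaton with positive matrices, when the initial distribution is the only input.

These undecidability proofs hide a computation in the search for a favorable word. Under TP2 assumptions, the most favorable observation word of each length is known in advance: it repeats the largest symbol. Moreover, the controller of a bandit project can only continue or stop. To our knowledge, the lower bounds below are the first of their kind under TP2 assumptions.

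### 1.1. Main results.

Call a project *strictly monotone* if its rewards are strictly increasing and all entries and all second-order minors of its transition and observation matrices are positive. Every lower bound in this paper holds for this class.

#### 1.1.1. Embedding and exact computation.

In §3 we embed stopping problems defined by arbitrary matrix products, with an additional discount, in strictly monotone projects with two observation symbols. In particular, the finite-horizon retirement problem of *any* rational POMDP project is reproduced exactly, up to a positive factor, by a strictly monotone project of polynomial size.

In §4 we use the embedding to construct one two-armed bandit with no computable optimal policy (Theorem 4.1). Any optimal policy for this bandit, used as an oracle, would select optimal actions in every finite discounted POMDP with rational data. We also determine the complexity of computing the index to high precision at a fixed discount factor (Theorem 4.2).

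#### 1.1.2. Approximation.

The results of §4 involve small differences between indices. In §5 a separate construction gives almost the largest possible gap. With rewards in $[0,1]$, it is NP-hard to decide whether the index, expressed as a reward per period, is almost 0 or almost 1 (Theorem 5.1). Here the discount factor is exponentially close to one and the observation alphabet grows with the instance.

## 2. The monotone POMDP bandit problem.

We use the model of [7]. A project has $\mathcal N$ hidden states, a transition matrix $A$, an observation matrix $B$ and a reward vector $R\ge 0$. Working on it at time $k$ earns $\beta^kR(s_k)$, where $0<\beta<1$. The state then moves to $s_{k+1}$, and a symbol $y_{k+1}$ is drawn from row $s_{k+1}$ of $B$. Only the symbols are observed. Projects are independent, and idle projects do not move. A policy maps each finite history of choices and symbols to the next project. Rational inputs are written in binary unless stated otherwise.

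Let $B(y)$ be the diagonal matrix formed from column $y$ of $B$. For an information state $x$ and a word $w=y_1\cdots y_k$, put
$$
Q_w=AB(y_1)\cdots AB(y_k),\qquad p_x(w)=x'Q_w\mathbf 1,\qquad x_w=Q_w'x/p_x(w).
$$
Thus $p_x(w)$ is the probability of $w$, and $x_w$ is the information state after $w$. The empty word is denoted $\emptyset$.

Let $V(x,M)$ be the value of one project with retirement reward $M$. The Gittins index is $\gamma(x)=\min\{M:V(x,M)=M\}$. Its per-period version satisfies
$$
\bar\gamma(x)\triangleq(1-\beta)\gamma(x)=\sup_{\tau\ge1}\frac{\mathbf E\sum_{k<\tau}\beta^kR(s_k)}{\mathbf E\sum_{k<\tau}\beta^k},\tag{1}
$$
where $\tau$ ranges over the possibly infinite stopping times of the observations (Gittins [2]).

Theorem 4.1 of [7] states that $\gamma$ is MLR increasing if $R$ is nondecreasing, $A$ is TP2, and the rows of $B$ are MLR monotone. The direction of the last condition only fixes the labeling of the symbols. Strictly monotone projects satisfy these assumptions. For two states, the conclusion is that $\gamma$ is nondecreasing in $x(2)/x(1)$.

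### 2.1. Stopping problems on trees.

Let $f$ be an absolutely summable function on the words over a finite alphabet. Define
$$
U_f(w)=\sup_C\sum_{v\in C}f(wv),
$$
where $C$ ranges over the nonempty prefix-closed sets of words. Splitting $C$ by first letters gives
$$
U_f(w)=f(w)+\sum_yU_f(wy)^+,\qquad \lim_{k\to\infty}\sum_{|w|=k}|U_f(w)|=0.\tag{2}
$$
The limit holds because the $k$th sum is at most $\sum_{|w|\ge k}|f(w)|$. These two properties determine $U_f$. Indeed, the difference $\Delta$ of two solutions satisfies $|\Delta(w)|\le\sum_{|v|=k}|\Delta(wv)|\to0$.

For a project, an information state $x$ and a charge $\lambda$ per period, take
$$
f(w)=\beta^{|w|}x'Q_w(R-\lambda\mathbf 1),\qquad U(x,\lambda)\triangleq U_f(\emptyset).\tag{3}
$$

**LEMMA 2.1.** *The number $U(x,\lambda)$ has the same sign as $\bar\gamma(x)-\lambda$, and*
$$
(1-\beta)|U(x,\lambda)|\le|\bar\gamma(x)-\lambda|\le|U(x,\lambda)|.
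$$
*If $p_x(w)>0$, then $U_f(w)=\beta^{|w|}p_x(w)U(x_w,\lambda)$.*

**PROOF.** A stopping time $\tau\ge1$ corresponds to the prefix-closed set of words after which play continues. Hence
$$
U(x,\lambda)=\sup_{\tau\ge1}\mathbf E\sum_{k<\tau}\beta^k(R(s_k)-\lambda).
$$
This is a supremum of affine functions of $\lambda$ with slopes in $[-1/(1-\beta),-1]$, and by (1) it vanishes at $\bar\gamma(x)$. The last claim follows from $x'Q_{wv}=p_x(w)x_w'Q_v$. $\square$

We also need the standard fact that the index rule is necessary for optimality.

**LEMMA 2.2.** *After any history that it reaches with positive probability, an optimal policy chooses a project of largest index.*

**PROOF.** Define the prevailing charge of a project as the minimum of $\bar\gamma$ over its past and present information states. Let $c_k$ be the prevailing charge of the project chosen at time $k$. Weber [15] shows that every policy earns at most $\mathbf E\sum_k\beta^kc_k$, with equality for an index policy.

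Fix the observation sequence of each project. An index policy takes the charges in nonincreasing order, so it maximizes every partial sum in
$$
\sum_k\beta^kc_k=(1-\beta)\sum_k\beta^k(c_0+\dots+c_k).
$$
A policy whose first choice falls short of the largest $\bar\gamma$ by $\Delta>0$ therefore loses at least $(1-\beta)\Delta$. Apply this conditionally on the given history. $\square$

## 3. Embedding stopping problems in monotone projects.

We first find a two-state project whose controller is indifferent between continuing and retiring after every word in a branching family. We then add hidden states so that a prescribed matrix product breaks these ties.

The second step extends Turakainen's [14] device of hiding arbitrary matrices in a small perturbation of a rank-one stochastic matrix. Strict total positivity requires a dominant part of rank two, and the first step neutralizes its effect on the decision. There is an analogy with Berkowitz's slice functions, which place an arbitrary Boolean function on an antichain of a monotone one (see Wegener [16]).

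### 3.1. A two-state project with many ties.

Consider the strictly monotone project with symbols $0,1$ and
$$
A^\circ=\frac1{121}\begin{bmatrix}119&2\\56&65\end{bmatrix},\quad
B^\circ=\frac1{77}\begin{bmatrix}75&2\\70&7\end{bmatrix},\quad
R^\circ=\begin{bmatrix}1\\3\end{bmatrix},\quad
x^\circ=\frac17\begin{bmatrix}6\\1\end{bmatrix}.\tag{4}
$$
Let $\lambda^\circ$ be its per-period index at $x^\circ$, which depends on $\beta$. Let $f^\circ$ be the function (3) for this project at $(x^\circ,\lambda^\circ)$.

The symbols $1$ and $0$ update the odds $z=x(2)/x(1)$ by
$$
F_1(z)=\frac{2+65z}{34+16z},\qquad F_0(z)=\frac4{15}F_1(z).
$$
Substitution gives
$$
\frac16\xrightarrow{\,1\,}\frac7{20}\xrightarrow{\,1\,}\frac58\xrightarrow{\,1\,}\frac{31}{32}\xrightarrow{\,0\,}\frac7{20}\xrightarrow{\,0\,}\frac16.\tag{5}
$$
Thus every word $1(110)^j0$, $j\ge0$, returns the filter to $x^\circ$, and the odds never fall below $1/6$ on the way.

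Encode the alphabet $\{1,\dots,J\}$ by the distinct words
$$
c(j)=1(110)^j0\;1(110)^{J-j}0,
$$
all of length $\ell=3J+4$. Extend $c$ to words by concatenation, and call the words $c(v)$, including $\emptyset$, *code strings*. By (5), the monotonicity theorem of [7] and Lemma 2.1,
$$
U_{f^\circ}=0\ \text{ on code strings},\qquad U_{f^\circ}\ge0\ \text{ on their prefixes}.\tag{6}
$$

**LEMMA 3.1.** *If $g$ is absolutely summable and vanishes off the code strings, then $U_{f^\circ+g}=U_{f^\circ}+U_g$.*

**PROOF.** There are three kinds of binary word $w$.

- If $w$ is a code string, then $U_{f^\circ}(w)=0$.
- If $w$ is a prefix of a code string but is not itself one, then $U_{f^\circ}(w)\ge0$ and $U_g(w)\ge g(w)=0$.
- Otherwise $g$ vanishes on all extensions of $w$, so $U_g(w)=0$.

In each case $(U_{f^\circ}(w)+U_g(w))^+=U_{f^\circ}(w)^++U_g(w)^+$. Hence $U_{f^\circ}+U_g$ satisfies (2) for $f^\circ+g$, and uniqueness gives the result. $\square$

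### 3.2. Adding hidden states.

For matrices indexed by letters, write $G_w=G_{y_1}\cdots G_{y_k}$.

**LEMMA 3.2.** *Let $G_0,G_1\in\mathbb Q^{D\times D}$ and $\xi,\zeta\in\mathbb Q^D$ have entries in $[-1,1]$. In polynomial time one can construct a rational strictly monotone project with $2D+3$ states and two symbols, a positive rational information state $x$, and a rational $\epsilon\in(0,1)$ such that, for all binary words $w$,*
$$
x'Q_w\mathbf 1=x^{\circ\prime}Q^\circ_w\mathbf 1,\qquad
x'Q_wR=x^{\circ\prime}Q^\circ_wR^\circ+\epsilon^{|w|+2}\xi'G_w\zeta.\tag{7}
$$
*The number $\epsilon$ depends only on $D$, the project does not depend on $\xi$, and $x$ is affine in $\xi$.*

**PROOF.** *Step 1: States.* Let $\theta=101/100$. Label the states by the points $u_i=\theta i/(D+1)$, where $i$ is an integer with $|i|\le D+1$. The uniform distribution on these points has second moment $\theta^2(D+2)/(3D+3)<1$. The uniform distribution on $\{-\theta,\theta\}$ has second moment greater than one. A rational mixture $\pi$ of the two therefore has full support and first three moments $0,1,0$. These are also the moments of the uniform distribution on $\{-1,1\}$.

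Identify vectors with functions of $u$, and put $\langle F,\tilde F\rangle=\sum_i\pi_iF(u_i)\tilde F(u_i)$. Define
$$
m(u)=\frac{63u-54}{121},\qquad b_1(u)=\frac{9+5u}{154},\qquad b_0(u)=1-b_1(u).
$$
For $a=1,\dots,D$, let $\phi_a$ be the monic orthogonal polynomial of degree $2a+1$ for $\pi$. The polynomials $1,u,u^2,\phi_a,u\phi_a$ have the distinct degrees $0,\dots,2D+2$, so they form a basis of $\mathbb R^{2D+3}$. Since $b_0,b_1$ span the affine functions, $1,u,u^2,b_0\phi_a,b_1\phi_a$ also form a basis. There are thus unique rational vectors $\psi_a$ with
$$
\langle\psi_a,u^k\rangle=0\quad(k=0,1,2),\qquad
\langle\psi_a,b_y\phi_{a'}\rangle=G_y(a,a').\tag{8}
$$

*Step 2: Parameters.* Let symbol $y$ have probability $b_y(u_i)$ in state $i$, and set
$$
\begin{aligned}
A_{ij}&=\pi_j\Big[1+m(u_i)u_j+\epsilon\sum_a\phi_a(u_i)\psi_a(u_j)\Big],\\
R(i)&=2+u_i+\epsilon\sum_a\zeta_a\phi_a(u_i),\\
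x(i)&=\pi_i\Big[1-\tfrac57u_i+\epsilon\sum_a\xi_a\frac{\phi_a(u_i)}{\langle\phi_a,\phi_a\rangle}\Big].
\end{aligned}\tag{9}
$$
By orthogonality, $A\mathbf 1=\mathbf 1$ and $x'\mathbf 1=1$. The function $b_1$ is strictly increasing and lies in $(0,1)$ on $[-\theta,\theta]$, so $B$ has positive entries and minors.

At $\epsilon=0$, the vector $x$ is positive, and $R$ is positive and strictly increasing. The entries of $A$ are positive because $\theta(63\theta+54)<121$. The minor in rows $i<i'$ and columns $j<j'$ equals
$$
\tfrac{63}{121}\,\pi_j\pi_{j'}(u_{i'}-u_i)(u_{j'}-u_j)>0.
$$

The $\phi_a$ and the basis dual to the one used in (8) are found by solving rational linear systems of polynomial size. Each $\psi_a$ is a combination of the dual vectors with coefficients in $[-1,1]$. The coefficients of $\epsilon$ in (9) are therefore bounded by $2^{\mathrm{poly}(D)}$, uniformly in the data. The strict inequalities above have margins at least $2^{-\mathrm{poly}(D)}$. All of them survive for some $\epsilon=2^{-\mathrm{poly}(D)}$ computable from $D$.

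*Step 3: Two invariant subspaces.* If $F$ is affine, then $b_yF$ has degree at most two, and (8) gives
$$
(Q_yF)(u)=\langle1,b_yF\rangle+m(u)\langle u,b_yF\rangle,\qquad
x'F=\langle1-\tfrac57u,F\rangle.
$$
So $Q_y$ preserves the affine functions. Both expressions involve only moments of $\pi$ of order at most three. They are unchanged if $\pi$ is replaced by the uniform distribution on $\{-1,1\}$. With that replacement and $\epsilon=0$, the parameters of Step 2 are exactly (4). Taking $F=1$ and $F=2+u$ gives the two-state terms in (7).

Let $\Phi$ be the matrix with columns $\phi_a$. Each $\phi_a$ is orthogonal to the polynomials of degree at most two, so $\langle1,b_y\phi_a\rangle=\langle u,b_y\phi_a\rangle=0$. Hence
$$
Q_y\Phi=\epsilon\Phi G_y,\qquad x'\Phi=\epsilon\xi'.
$$
It follows that $x'Q_w(\epsilon\Phi\zeta)=\epsilon^{|w|+2}\xi'G_w\zeta$, which is the remaining term. $\square$

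### 3.3. The embedding theorem.

**THEOREM 3.1.** *Let $H_1,\dots,H_J\in\mathbb Q^{d\times d}$ and $\xi,\zeta\in\mathbb Q^d$ have entries in $[-1,1]$. In polynomial time one can construct a rational strictly monotone project with two symbols and at most $2J\ell d+3$ states, a positive rational information state $x=x(\xi)$, and a rational $\epsilon\in(0,1)$ depending only on $J$ and $d$. The project does not depend on $\xi$, and $x(\xi)$ is affine in $\xi$. For every $\beta\in(0,1)$, the function*
$$
h(v)=(\beta\epsilon)^{\ell|v|}\,\xi'H_v\zeta
$$
*is absolutely summable, and the following statements hold.*

(i) *For every word $v$,*
$$
\beta^{\ell|v|}p_x(c(v))\,U(x_{c(v)},\lambda^\circ)=\epsilon^2U_h(v).
$$
*In particular, the information state $\hat x=x(0)$ has $\bar\gamma(\hat x)=\lambda^\circ$.*

(ii) *If $U_h(v)>0$ and $h$ vanishes on the proper prefixes of $v$, then $\bar\gamma(x_w)>\lambda^\circ$ for every prefix $w$ of $c(v)$, including $c(v)$.*

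**REMARK 3.1.** By (9), all the states $x(\xi)$ give the same mean to the strictly increasing function $u$. No two distinct ones are comparable in first-order stochastic dominance, and hence none are MLR comparable. This is how an arbitrary problem can sit inside a monotone index.

**PROOF.** Form block matrices $G_0,G_1$ with $d\times d$ blocks indexed by the proper prefixes $t$ of $c(1),\dots,c(J)$. There are at most $J\ell$ such prefixes. In $G_y$, let block $(t,ty)$ be the identity if $ty$ is again a proper prefix, and let block $(t,\emptyset)$ be $H_j$ if $ty=c(j)$. All other blocks are zero. Place $\xi$ and $\zeta$ in block $\emptyset$. The resulting matrix product equals $\xi'H_v\zeta$ at $w=c(v)$ and vanishes at all other words.

Apply Lemma 3.2. By (7), the function (3) of the new project at $(x,\lambda^\circ)$ is $f=f^\circ+g$, where $g(c(v))=\epsilon^2h(v)$ and $g$ vanishes elsewhere. Since $f$ and $f^\circ$ are absolutely summable, so are $g$ and $h$.

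The inverse image under $c$ of a nonempty prefix-closed set is nonempty and prefix-closed, and every such set arises in this way. Hence $U_g(c(v))=\epsilon^2U_h(v)$. Lemma 3.1, (6) and Lemma 2.1 now give (i).

Under the hypothesis of (ii), $g$ vanishes on the proper prefixes of $c(v)$. By (2), $U_g(w)\ge U_g(c(v))>0$ for each prefix $w$. Lemma 3.1 and (6) give $U_f(w)>0$, and Lemma 2.1 gives (ii). $\square$

Over a finite horizon the additional discount can be removed.

**COROLLARY 3.1.** *Let $\beta\in(0,1)$, $H_1,\dots,H_J$, $\xi$ and $\zeta_0,\dots,\zeta_L$ be rational. Put $h_0(v)=\xi'H_v\zeta_{|v|}$ for $|v|\le L$, and $h_0(v)=0$ otherwise. In polynomial time one can construct a strictly monotone project with two symbols, information states $x,\hat x$, and a number $\eta>0$, all rational, such that*
$$
\bar\gamma(\hat x)=\lambda^\circ,\qquad U(x,\lambda^\circ)=\eta\,U_{h_0}(\emptyset).
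$$

**PROOF.** Let $K\ge1$ bound the absolute values of all entries. Use $L+1$ copies of the underlying vector space, numbered $0,\dots,L$. Let $\epsilon$ be the constant of Theorem 3.1 for this dimension, and put $\delta=(\beta\epsilon)^\ell$.

Let letter $j$ map copy $k<L$ to copy $k+1$ by $H_j/K$, and map copy $L$ to zero. Place $\xi/K$ in copy 0 of the initial vector, and $(\delta/K)^{L-k}\zeta_k/K$ in copy $k$ of the final vector. Theorem 3.1 applies with $h=\delta^LK^{-L-2}h_0$. Take $\eta=\epsilon^2\delta^LK^{-L-2}$. $\square$

To interpret the corollary, take any rational project $(\tilde A,\tilde B,\tilde R)$ with rational discount factor $\tilde\beta$ and retirement reward $M$. Choose
$$
H_j=\tilde\beta\tilde A\tilde B(j),\qquad
\zeta_k=\tilde R-(1-\tilde\beta)M\mathbf 1\quad(k<L),\qquad
\zeta_L=\tilde R-M\mathbf 1.
$$
Then (2) is the value iteration of [7, §3], started from $V_0=\max\{\tilde R'\xi,M\}$, with $M$ subtracted. Thus $V_L(\xi,M)-M=U_{h_0}(\emptyset)^+$. The finite-horizon retirement region of an arbitrary project is therefore an affine section of a retirement region of a strictly monotone one.

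## 4. Lower bounds at a fixed discount factor.

### 4.1. A bandit with no computable optimal policy.

**THEOREM 4.1.** *There exist a rational strictly monotone project with two symbols, and positive rational information states $x,\hat x$, such that the following hold for every $\beta\in(0,1)$.*

(i) *It is undecidable whether a given rational information state has a larger Gittins index than $\hat x$.*

(ii) *The bandit consisting of two copies of the project, both started at $x$, has no computable optimal policy.*

(iii) *With any optimal policy of this bandit as an oracle, one can compute an optimal action at any rational information state of any finite discounted POMDP with rational data.*

**PROOF.** We combine Theorem 3.1 with two classical tools: the representation of polynomials by matrix products (Salomaa and Soittola [13]), and recursively inseparable sets (see Jockusch and Soare [3]).

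Enumerate the Turing machines, and let
$$
S=\{2e+i:\ i\in\{0,1\},\ \text{machine $e$ halts on input $e$ with output $i$}\}.
$$
This set is recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich [10]), there is an integer polynomial $P$ such that $n\in S$ if and only if $P(n,n_1,\dots,n_k)=0$ has a solution in nonnegative integers.

Use the alphabet $\{a_0,\dots,a_k,\sigma,\omega\}$. If $t$ is a word in $a_1,\dots,a_k$ with letter counts $n_1,\dots,n_k$, put
$$
h_0(a_0^n\,\sigma\,t\,\omega)=1-P(n,n_1,\dots,n_k)^2.
$$
Let $h_0$ vanish on all other words.

This function has the form $\xi'H_v\zeta$. To see this, store the row vector of all monomials of degree at most $2\deg P$ in the $k+1$ letter counts. Increasing a count acts linearly on this vector. Use three copies of the space, for the phases before $\sigma$, between $\sigma$ and $\omega$, and after $\omega$. A letter that is out of place maps the vector to zero. The final vector evaluates $1-P^2$ on the third copy.

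Scale the data into $[-1,1]$ and apply Theorem 3.1. The project obtained does not depend on $\beta$, and $h(v)$ has the sign of $h_0(v)$. No word in the support of $h$ is a proper prefix of another. Therefore, with $v_n=a_0^n\sigma$,
$$
U_h(v_n)=\sum_th(v_nt\omega)^+.
$$
This is positive if $n\in S$ and zero otherwise. Writing $w_n=c(v_n)$, Theorem 3.1 gives
$$
\begin{aligned}
n\in S&\ \Longrightarrow\ \bar\gamma(x_w)>\lambda^\circ\ \text{ for every prefix $w$ of $w_n$, including $w_n$},\\
n\notin S&\ \Longrightarrow\ \bar\gamma(x_{w_n})=\lambda^\circ=\bar\gamma(\hat x).
\end{aligned}\tag{10}
$$
The rational vector $x_{w_n}$ is computable from $n$, and $S$ is undecidable. This proves (i).

Now let $\mu$ be an optimal policy. Given $e$, simulate $\mu$, supplying the successive symbols of $w_{2e}$ to project 1 and those of $w_{2e+1}$ to project 2. Stop when $\mu$ first chooses a project whose word has been used up. This takes at most $|w_{2e}|+|w_{2e+1}|+1$ choices. Set $\mathcal F(e)=0$ if that project is project 1, and $\mathcal F(e)=1$ otherwise.

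Every simulated history has positive probability, because $B$ is positive. Suppose that machine $e$ halts on input $e$ with output 0. Then $2e\in S$ and $2e+1\notin S$. By (10), project 1 has per-period index above $\lambda^\circ$ throughout the simulation, whereas project 2 has per-period index $\lambda^\circ$ once its word is used up. Lemma 2.2 forces $\mathcal F(e)=0$. Symmetrically, output 1 forces $\mathcal F(e)=1$.

If $\mu$ were computable, some machine $e$ would compute the total function $1-\mathcal F$. Then $\mathcal F(e)=1-\mathcal F(e)$, a contradiction. This proves (ii).

For (iii), value iteration computes the optimal value of each first action of the given POMDP to any accuracy. For two such values $\alpha_0,\alpha_1$, construct a machine $e$ that ignores its input and refines both approximations. It halts with output $i$ if it establishes that $\alpha_i>\alpha_{1-i}$. Then $\alpha_{\mathcal F(e)}=\max\{\alpha_0,\alpha_1\}$, including when the values are equal and the machine never halts. Successive comparisons select an optimal action. $\square$

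#### 4.1.1. Discussion.

Statement (ii) shows that no algorithm extends the MLR rule of [7] to an optimal policy on all reachable information states. This is so even if the algorithm is designed for one model and has unlimited running time. Statement (iii) shows that, as regards computability, this class is as hard as general discounted POMDPs.

The obstruction concerns exact optimality. By (7), the example has the same observation law as the two-state project (4), and nearly optimal policies remain computable by value iteration. The remaining results address the cost of approximation.

### 4.2. Computing the index to high precision.

**THEOREM 4.2.** *Fix a rational $\beta\in(0,1)$. Given a rational strictly monotone project with two symbols, a rational information state $x$, and an integer $r$ in unary, the problem of computing $\bar\gamma(x)$ to within $2^{-r}$ is solvable in polynomial space. It is PSPACE-hard under polynomial-time reductions that make two calls.*

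**PROOF.** Let $R_{\max}$ be the largest reward. For $\lambda\in[0,R_{\max}]$, truncating (3) at depth $L$ changes $U(x,\lambda)$ by at most $R_{\max}\beta^L/(1-\beta)$. By Lemma 2.1, its zero moves by at most the same amount. A polynomial depth therefore suffices. Depth-first evaluation of (2) and bisection on $\lambda$ use polynomial space, since the truncated weights have a common denominator of polynomial length.

For hardness, we reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula in conjunctive normal form. Let it have variables $z_1,\dots,z_n$, quantified in this order, and $m$ clauses, with $n,m\ge1$. For a partial assignment, let $\nu_j=1$ if clause $j$ is not yet satisfied, and $\nu_j=0$ otherwise.

Build a weighted tree as follows. A node of type $(i,\sigma)$ carries an assignment of $z_1,\dots,z_i$. It represents the claim that the remaining formula has truth value $\sigma\in\{0,1\}$. The root has type $(0,1)$.

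- For $i<n$, a node $(i,\sigma)$ has weight 0. It has one child of type $(i,\sigma_0,\sigma_1)$ for each pair of bits that combine to $\sigma$. The bits are combined by disjunction if $z_{i+1}$ is existential, and by conjunction if it is universal.
- A node $(i,\sigma_0,\sigma_1)$ has weight $-1$. For $b=0,1$, it has a child $(i+1,\sigma_b)$ with $z_{i+1}=b$.
- A node $(n,1)$ is a leaf of weight $1-\sum_j\nu_j$.
- A node $(n,0)$ has weight 0 and $m$ leaf children. The $j$th has its own type and weight $\nu_j-\sum_{k<j}\nu_k$.

Label the children of each node by distinct letters from $\{1,\dots,\max(3,m)\}$. Let $h_0$ be the weight function, extended by zero to words that are not nodes.

We claim that $U_{h_0}^+$ at a node $(i,\sigma)$ is the indicator that its claim is true. This is immediate at $(n,1)$. At $(n,0)$, child $j$ contributes 1 if clause $j$ is the first unsatisfied clause, and 0 otherwise. Inductively, a node $(i,\sigma_0,\sigma_1)$ contributes 1 if the claims of both children are true, and 0 otherwise. At most one pair has this property, so the claim follows. Hence $U_{h_0}(\emptyset)$ is 1 for a true formula and 0 for a false one.

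To write $h_0$ as a matrix product, take one copy of $\mathbb R^{m+1}$ for each of the $O(n+m)$ node types. Store $(1,\nu_1,\dots,\nu_m)$ in the copy of the current type. A letter moves this vector to the child's copy and, if it assigns a variable, sets the coordinates of the clauses it satisfies to zero. A letter with no corresponding child gives the zero vector. These operations and the weights are linear, and the depth is at most $2n+1$.

Apply Corollary 3.1 and Lemma 2.1. A false formula gives $\bar\gamma(x)=\bar\gamma(\hat x)$, and a true one gives $\bar\gamma(x)\ge\bar\gamma(\hat x)+(1-\beta)\eta$. Since $\eta$ has polynomial length, two index computations distinguish these cases. $\square$

## 5. Hardness of coarse approximation.

For rewards in $[0,1]$, a fixed discount factor and a fixed accuracy, the truncated recursion above runs in polynomial time. We now show that, unless P = NP, this fails at every nontrivial fixed accuracy when the discount factor is part of the input.

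**THEOREM 5.1.** *Suppose that the input consists of a rational strictly monotone project with rewards in $[0,1]$ and any finite observation alphabet, a rational information state $x$, a rational $\beta\in(0,1)$ in binary, and an integer $r\ge2$ in unary. It is NP-hard to distinguish*
$$
\bar\gamma(x)\le2^{-r}\qquad\text{from}\qquad\bar\gamma(x)\ge1-2^{-r}.
$$
*The same holds for each fixed $r\ge2$.*

**REMARK 5.1.** The constant $1/2$ approximates $\bar\gamma(x)$ to within $1/2$. Unless P = NP, no polynomial-time algorithm achieves a smaller constant additive error, or any constant approximation ratio. This includes any algorithm that fits a linear or nonlinear approximation to the index.

**PROOF.** We reduce from set cover, which is NP-complete (Karp [4]). Given $S_1,\dots,S_n\subseteq\{1,\dots,m\}$ and $1\le k\le n$, the question is whether at most $k$ of the sets cover $\{1,\dots,m\}$. Put
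$$
L=k+1,\qquad Y=Ln+1,\qquad T=mL,\qquad K=2Y,\qquad q=2^{-(T+Y+r+4)}.
$$
The project will have one good hypothesis and $m$ bad ones. A cover corresponds to an observation word that discredits every bad hypothesis and is likely enough to be worth waiting for.

*Step 1: A TP2 project.* The states are $0,\dots,T+2$. Each state $s\le T$ moves to $s+1$, and states $T+1$ and $T+2$ are absorbing. The transition matrix represents a nondecreasing map and is therefore TP2. The *good* state $T+2$ has reward 1. All other states have reward 0.

For $1\le i\le m$, segment $i$ consists of the states $(i-1)L+1,\dots,iL$. Add state 0 to segment 1, and let the two absorbing states form segment $m+1$. The symbols are $0,\dots,Y$. Let $\chi_i(y)=1$ if $1\le y\le n$ and $i\in S_y$, and let $\chi_i(y)=0$ otherwise. In segment $i$, symbol $y$ has probability $q^{e_i(y)}/Z_i$, where
$$
e_i(y)=2y+K(m+1-i)y+2\chi_i(y)
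$$
and $Z_i$ is the normalizing constant. We have $1\le Z_i\le(1-q^2)^{-1}$, so any product of $T$ such constants lies in $[1,2]$. The increments of $e_i(y)-e_{i+1}(y)$ in $y$ are at least $K-4>0$. Hence $B$ is TP2, and all its second-order minors using rows from different segments are positive.

The initial distribution gives mass $p$ to the good state and mass $p\,q^{-K(m+1-i)Y-1}$ to state $(i-1)L$, for $1\le i\le m$. Call the latter event hypothesis $i$. The normalizing constant $p$ satisfies $p\le q$. Finally, set
$$
1-\beta=p\,q^{2Y+1}.
$$
All these numbers have polynomial length.

After time $T$, the observations have the same law under every hypothesis, so the posterior probability of the good state no longer changes. Let $i_t$ be the segment occupied at time $t$ under hypothesis $i$. Then $i_t=i$ for $1\le t\le L$, and $i_t>i$ for $t>L$. Given $w=y_1\cdots y_T$, the posterior odds of hypothesis $i$ against the good state lie within a factor 2 of $q^{E_i(w)}$, where
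$$
E_i(w)=K\Big[\sum_{t=1}^T(m+1-i_t)y_t-(m+1-i)Y\Big]+2\sum_{t=1}^T\chi_{i_t}(y_t)-1.\tag{11}
$$

*Step 2: A cover exists.* Let $y_1,\dots,y_k$ list the indices of a cover, padded with zeros. Put $y_L=Y-\sum_{t\le k}y_t$, and let the remaining symbols be zero. The bracket in (11) vanishes and $E_i(w)\ge1$ for every $i$.

Let $G$ be the probability that the state is good and $w$ is observed. Then $G\ge pq^{2Y}/2$. The probability that the state is bad and $w$ is observed is at most $2mqG$.

Play for $T$ periods, and continue forever if and only if $w$ was observed. The expected discounted reward is at least $G/(1-\beta)\ge1/(2q)$. The expected discounted time in bad states is at most $T+2mqG/(1-\beta)$. The ratio of this time to the reward is at most $2Tq+2mq\le4Tq$. By (1),
$$
\bar\gamma(x)\ge1-4Tq.\tag{12}
$$

*Step 3: No cover exists.* We claim that every $w$ with $\sum_ty_t\le Y$ has $E_i(w)\le-1$ for some $i$.

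For $i=1$, the bracket in (11) is a nonpositive integer. If it is negative, then $E_1(w)\le-K+2Y-1=-1$, because at most $Y$ symbols are nonzero. If it is zero, then $\sum_{t\le L}y_t=Y$ and all later symbols are zero. In that case the bracket vanishes for every $i$. Since $Y>Ln$, at most $k$ of the symbols lie in $\{1,\dots,n\}$. The corresponding sets miss some element $i$, and then $E_i(w)=-1$. This proves the claim.

Consequently, on the event $\sum_{t\le T}y_t\le Y$, the good state has posterior probability at most $2q$ at all times from $T$ on. At most $2^{T+s}$ words of length $T$ have sum $s$. Conditionally on the good state, the complementary event therefore has probability at most
$$
\sum_{s>Y}2^{T+s}q^{2s}\le2^{T+Y+2}q^{2Y+2}.
$$
For any stopping time $\tau\ge1$, split the reward into that earned before time $T$ and that earned later on each of these two events. This gives
$$
\mathbf E\sum_{t<\tau}\beta^tR(s_t)\le pT+\frac{p\,2^{T+Y+2}q^{2Y+2}}{1-\beta}+2q\,\mathbf E\sum_{t<\tau}\beta^t.
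$$
The denominator in (1) is at least one, so
$$
\bar\gamma(x)\le(T+2^{T+Y+2}+2)q\le2^{T+Y+3}q.\tag{13}
$$

*Step 4: Strict inequalities.* We use the standard smoothing by a Gaussian kernel. Let $\kappa=(1-\beta)^2q/24$, and let $\Gamma$ be the stochastic matrix on the states whose rows are proportional to $\kappa^{(i-j)^2}$. Its entries and second-order minors are positive, and $1-\Gamma_{ii}\le4\kappa$.

Replace $(A,B,R)$ by $(\Gamma A\Gamma,\Gamma B,\Gamma R)$. The matrix $A$ has a positive second-order minor, and $B$ has one in each pair of columns. By the Cauchy–Binet formula, all second-order minors of the new matrices are positive. Their entries are also positive. The vector $\Gamma R$ is the last column of $\Gamma$. It is strictly increasing because the rows of $\Gamma$ are strictly MLR increasing. Thus the new project is strictly monotone, with rewards in $[0,1]$.

In total variation, each transition row changes by at most $8\kappa$ and each observation row by at most $4\kappa$. The joint law of the states and symbols up to time $t$ therefore changes by at most $12\kappa t$. Rewards change by at most $4\kappa$. For $\lambda\in[0,1]$, it follows that $U(x,\lambda)$ changes by at most
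$$
\sum_{t\ge0}\beta^t(24\kappa t+4\kappa)\le\frac{24\kappa}{(1-\beta)^2}=q.
$$
By Lemma 2.1, $\bar\gamma(x)$ changes by at most $q$. Together with (12), (13) and the choice of $q$, this proves the theorem. $\square$

## 6. Conclusion.

Total positivity ranks MLR comparable information states, but the ranking of the remaining states can be as hard as in a general POMDP. For strictly monotone projects, optimal policies can be noncomputable, high-precision evaluation of the index is PSPACE-hard at a fixed discount factor, and coarse approximation is NP-hard when the discount factor and the observation alphabet are part of the input.

The example of Theorem 4.1 has a large finite state space and a dense transition matrix. We do not know the smallest number of states for which such an example exists, or whether one exists with the tridiagonal matrices used in the experiments of [7].
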